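\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Efficiency Bounds for Quasi-Empirical Residual Distribution Functions Using Electrical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-empirical residual distribution function of Yang (2021) assesses a regression model with discrete outcomes through the fitted cumulative probability nearest to a given level. We ask how much information it discards. We show that the local minimax variance for the latent residual distribution function is the Green function of a martingale that jumps along the fitted probability grids. In single-index models this is an effective resistance. A penalized chi-square estimator attains the bound. The loss of the quasi-empirical function is the expected total overshoot of the martingale; for outcomes $0,1,\ldots$ and a linear predictor with positive density, it vanishes only in the binary case. For Poisson regression we prove, using the Ax--Schanuel theorem, that the underlying network is a tree. With means of order $m$, the quasi-empirical function has efficiency of order $m^{-1/2}$, and the minimax squared error for a twice differentiable residual distribution function is of order $n^{-1}+(nm)^{-4/5}$. For ordinal regression the network is a lattice, and the bound depends on the rational relations among the gaps between thresholds.
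\end{abstract}

\section{Introduction}

An analyst who fits a regression model to claim counts or ordered ratings wants to know whether the fitted distributions are wrong, and by how much. With a continuous outcome, both questions can be put to the Cox--Snell residuals (Cox and Snell 1968). Their distribution function is the identity under a correct model. Otherwise, its value at $s$ is the actual probability of an event to which the model assigns probability $s$. With a discrete outcome the residual is latent, and we only know that it lies between two consecutive fitted cumulative probabilities.

Several tools restore the identity pattern under a correct model. They include randomized quantile residuals (Dunn and Smyth 1996), the nonrandomized probability integral transform (Czado et al.\ 2009) with its goodness-of-fit test (Yang et al.\ 2026), and double probability integral transform residuals (Yang 2024); see Resin et al.\ (2026) for a comparison of the underlying notions. Under an incorrect model, these tools do not in general estimate the distribution of the latent residual. The quasi-empirical residual distribution function of Yang (2021) does. It selects the observations whose grid of cumulative probabilities passes close to $s$, and averages one indicator from each.

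Is anything lost by ignoring the other grid points and the other observations? The closest results concern interval censoring, where inspection times play the role of the grid. For two separated inspection times with a joint density, Groeneboom (2014, Theorem 4.1) derived the asymptotic variance of the maximum smoothed likelihood estimator. For inspections exactly one unit apart, which is the uniform deconvolution problem, smooth estimators have a different variance, of Bernoulli type (van Es 2011; Groeneboom and Jongbloed 2025, Theorem 4.1). The latter authors discuss the disagreement between the two kinds of formula. Neither case covers Poisson or general ordinal regression. There the grid is a function of one linear predictor, so it has no joint density, and yet different grids cross each other. To our knowledge, no efficiency bound was available for such designs.

In this paper, we find the bound. Think of each grid as a wire from $0$ to $1$, whose pieces have resistances equal to the cell probabilities. Join the wires wherever they share a grid point, and weight them by how often they occur. The bound is the resistance between $s$ and the endpoints. The link between least squares variances and resistances is classical for finite designs (Tjur 1991). Here the network is infinite, and it appears only in the limit, since the observed grids almost surely have no interior point in common.

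Our contributions are as follows. First, we obtain the exact local minimax constant for a class of designs that contains the two known cases, which turn out to be the two extremes. Second, we give an estimator that attains it without injected noise or knowledge of the covariate distribution. Third, we determine exactly when the quasi-empirical function is efficient. Lastly, we identify the networks of Poisson and ordinal regression. For Poisson outcomes this shows that the loss is unbounded, and that the root-$n$ rate of continuous data is available exactly when the means are at least of order $n^{1/4}$.

Section \ref{sec:method} presents the bound and the estimator. Section \ref{sec:models} analyzes Poisson and ordinal regression, and Section \ref{sec:conc} concludes. Assumptions and auxiliary lemmas are in Appendix \ref{sec:assume}, and the remaining proofs are in Appendix \ref{sec:proofs}.

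\section{Methodology}\label{sec:method}

\subsection{Why Not Only Use the Nearest Grid Point?}

Let $F(k\mid\X)$ be the model distribution function of $Y$, supported on a fixed set of consecutive integers. For now its parameters are known. Write $t_k=F(k\mid\X)$ and $p_k=t_k-t_{k-1}$. The grid of $\X$ consists of the $t_k$ and the endpoints $0,1$. We assume that each interior point $t_k$ has a density $f_k$, and put $g=\sum_kf_k$.

Suppose that $Y=k$ when a latent residual, independent of $\X$, falls in $(t_{k-1},t_k]$. If this residual has distribution function $U$, then
\begin{equation}\label{eq:model}
P_U(Y\le k\mid\X)=U(t_k).
\end{equation}
The regression model is correct when $U$ is the identity. We observe independent copies $(\X_i,Y_i)$, $i=1,\ldots,n$.

Let $K$ be a symmetric Lipschitz probability density supported in $[-1,1]$. Put $K_\epsilon(x)=K(x/\epsilon)/\epsilon$ and $R_2=\int K^2$. If $H_i$ is the interior grid point of $\X_i$ nearest to $s$, Yang's function is
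\[
\hat U(s)=\frac{\sum_iK_\epsilon(H_i-s)\,1\{F(Y_i\mid\X_i)\le H_i\}}{\sum_iK_\epsilon(H_i-s)}.
\]
Its conditional mean is a local average of $U$. Under a correct model, its asymptotic variance is $R_2s(1-s)/\{n\epsilon g(s)\}$; see Yang (2021, Theorem 2.1) and Appendix \ref{sec:assume}.

To see how this can be improved, suppose that $F(k\mid\X_1)=s$ and $F(k+1\mid\X_1)=F(l\mid\X_2)=t<1$. Then
\[
1(Y_1\le k)-\frac{s}{2t}\{1(Y_1\le k+1)-1(Y_2\le l)\}
\]
is unbiased for $U(s)$ whatever $U$ is. Under a correct model its variance is $s(1-s)-s^2(1-t)/(2t)$. The second observation helps even if its grid is nowhere near $s$. A third grid that meets the second helps again, and so on.

To account for all such chains, define a transition kernel $Q$ and a normalizing function $c$ by
\begin{equation}\label{eq:kernel}
c(t)Q(t,B)=\sum_kf_k(t)\,\E\left\{\frac{1(t_{k-1}\in B)}{p_k}+\frac{1(t_{k+1}\in B)}{p_{k+1}}\,\middle|\,t_k=t\right\}.
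\end{equation}
The Markov chain $(S_j)$ with this kernel picks a grid through its position and moves to an adjacent point of that grid. The endpoints are absorbing. Where $g(t)=0$, we let the chain jump to $1$ with probability $t$ and to $0$ otherwise. Our central quantity is
\[
\rho(s)=\frac1{c(s)}\sum_{j\ge0}Q^j(s,\{s\}).
\]
In single-index models, $\rho(s)$ is the effective resistance described in the introduction; the conductances are given in Appendix \ref{sec:assume}. We write $\E_t$ for expectation when $S_0=t$.

\begin{lemma}\label{lem:loss}
Suppose that $g$ and $c/g$ are locally bounded (Assumption \ref{as:bound}). If $g(s)>0$, then
\[
s(1-s)-g(s)\rho(s)=\E_s\sum_{j\ge0}|S_{j+1}-s|\,1\{(S_j-s)(S_{j+1}-s)<0\}.
\]
Hence $1/c(s)\le\rho(s)\le s(1-s)/g(s)$. The upper bound is an equality if and only if the chain started at $s$ almost surely never jumps over $s$.
\end{lemma}

\begin{proof}
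Given $S_j=t$ with $g(t)>0$, the positive and negative parts of $\Delta_j=S_{j+1}-S_j$ both have mean $g(t)/c(t)$. Thus $(S_j)$ is a martingale in $[0,1]$, and $\sum_{j\ge N}\E_t\Delta_j^2\le\E_t\{S_N(1-S_N)\}$. On a compact interval $I\subset(0,1)$, the conditional second moment of $\Delta_j$ is bounded away from zero. Therefore
\begin{equation}\label{eq:visits}
\sum_{j\ge N}Q^j(t,I)\le C_I\,\E_t\{S_N(1-S_N)\}.
\end{equation}
In particular $\rho(s)<\infty$, and the limit of $S_j$ lies in $\{0,1\}$. It follows that $\E_s|S_j-s|\to2s(1-s)$. The discrete Tanaka formula reads
\begin{align*}
|S_{j+1}-s|-|S_j-s|={}&\mathrm{sgn}(S_j-s)\Delta_j+|\Delta_j|1(S_j=s)\\
&+2|S_{j+1}-s|\,1\{(S_j-s)(S_{j+1}-s)<0\}.
\end{align*}
Take expectations and sum over $j$. The first term contributes zero and the second contributes $2g(s)\rho(s)$.
\end{proof}

Theorem \ref{thm:minimax} will show that $\rho(s)$ is the best possible replacement for $s(1-s)/g(s)$. We therefore call
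\[
\mathrm{eff}(s)=\frac{g(s)\rho(s)}{s(1-s)}
\]
the efficiency of $\hat U(s)$. It compares variances at the same kernel and bandwidth.

\subsection{Construction of an Efficient Residual Distribution Function}

The estimator does not require computing $Q$ or $\rho$. Write $t_{ik}$ and $p_{ik}$ for the grid points and cell probabilities of $\X_i$. For $M>0$, let $\check U$ minimize
\begin{equation}\label{eq:crit}
\sum_{i=1}^n\sum_k\frac{[1(Y_i=k)-\{W(t_{ik})-W(t_{i,k-1})\}]^2}{p_{ik}}+M\int_0^1\{W'(t)-1\}^2\,dt
\end{equation}
over absolutely continuous $W$ with $W(0)=0$ and $W(1)=1$. We propose
\[
\tilde U(s)=\int K_\epsilon(t-s)\check U(t)\,dt.
\]
When $Y$ has finite support, $\check U$ is piecewise linear between the pooled grid points, and one sparse linear system gives the whole curve. Under a correct model with known parameters, $\tilde U(s)$ has mean exactly $s$.

The quadratic penalty makes $\tilde U(s)$ an estimator of minimax linear type (Donoho 1994). We bound its risk by comparison with oracle weights, a device familiar from that literature; see Hirshberg and Wager (2021). Their efficiency theory concerns fixed functionals that can be estimated at the root-$n$ rate.

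\subsection{Examples}\label{sec:exam}

For a binary outcome the chain is absorbed in one step, so $\mathrm{eff}(s)=1$. Efficiency also equals one for a rounded location model, $F(k\mid\X)=G(k-\mu)$ with $k\in\mathbb Z$. There, two grids with a common interior point coincide, so the chain cannot jump over $s$. This is the geometry of uniform deconvolution, and it explains the Bernoulli variance in that problem.

At the other extreme, suppose that consecutive interior grid points have a joint density. The chain then never returns to its starting point, and $\rho=1/c$ almost everywhere. For two interior grid points, this is the variance constant of Groeneboom (2014), expressed on the probability scale.

Now consider a single-index model $F(k\mid\X)=G_k(\mu)$ for outcomes $0,1,\ldots$ with at least three possible values. Suppose that each interior $G_k$ is a decreasing diffeomorphism from $\mathbb R$ onto $(0,1)$, and that $\mu$ has an everywhere positive density. With positive probability the chain moves from $s$ to $G_1(G_0^{-1}(s))\in(s,1)$, and from there directly to $0$. Under Assumption \ref{as:bound}, Lemma \ref{lem:loss} gives $\mathrm{eff}(s)<1$ at every $s$. This applies to Poisson, negative binomial and ordinal regression. In this class, $\hat U$ is efficient only for binary outcomes.

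\subsection{Asymptotics}

Let $V$ be the set of $s\in(0,1)$ near which $g$ is bounded away from zero. Let $\cU(\delta)$ be the set of absolutely continuous distribution functions on $[0,1]$ with $\|U'-1\|_\infty\le\delta$. To separate variance from smoothing bias, we first take the target to be $U_\epsilon(s)=\int K_\epsilon(t-s)U(t)\,dt$. Infima are over all estimators, including those that know the distribution of $\X$. The quantities $\epsilon$, $\delta$ and $M$ depend on $n$.

\begin{theorem}\label{thm:minimax}
Under Assumptions \ref{as:bound} and \ref{as:pairs}, the following holds for almost every $s\in V$. If $\epsilon\to0$, $\delta\to0$ and $n\epsilon^3\delta^2\to\infty$, then
\[
n\epsilon\,\inf_{\hat\psi}\sup_{U\in\cU(\delta)}\E_U\{\hat\psi-U_\epsilon(s)\}^2\longrightarrow R_2\,\rho(s).
\]
The estimator $\tilde U(s)$ attains this limit if $M\to\infty$ and $M\delta^2\le1$.
\end{theorem}

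The same quantity governs the estimation of $U(s)$ itself. We use the pointwise smoothness class of Sacks and Ylvisaker (1978).

\begin{corollary}\label{cor:point}
Under the same assumptions, let $\delta\to0$ and $n^{1/5}\delta\to\infty$, and fix $L>0$. Consider those $U\in\cU(\delta)$ for which $|U(t)-U(s)-U'(s)(t-s)|\le L(t-s)^2/2$ for all $t$. For almost every $s\in V$ and all large $n$, the minimax mean squared error for $U(s)$ over this class lies between $0.27$ and $0.44$ times $L^{2/5}\{\rho(s)/n\}^{4/5}$.
\end{corollary}

For model assessment we also need the null distribution with estimated parameters.

\begin{theorem}\label{thm:normal}
Suppose that the regression model is correct and that Assumptions \ref{as:bound} and \ref{as:pairs} hold. Let $\epsilon\to0$, $n\epsilon^3\to\infty$, $M\to\infty$ and $M=o(n\epsilon^2)$. For almost every $s\in V$,
\[
\sqrt{n\epsilon}\,\{\tilde U(s)-s\}\rightsquigarrow N(0,R_2\,\rho(s)).
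\]
In a single-index model satisfying Assumption \ref{as:param}, plugging in the estimated parameters changes $\tilde U(s)$ by $o_P\{(n\epsilon)^{-1/2}\}$.
\end{theorem}

For example, $\epsilon\asymp n^{-1/5}$ and $M=\log n$ satisfy these conditions.

\section{Analysis of Poisson and Ordinal Regression}\label{sec:models}

In this section, $m$ measures how fine the outcome is, as in the $m$-asymptotics of Pierce and Schafer (1986).

\subsection{Poisson Outcomes}

Let $G_k(\lambda)=e^{-\lambda}\sum_{j\le k}\lambda^j/j!$, where the mean $\lambda=\lambda(\X)$ has a density. Inside $(0,1)$ the chain moves by the maps $T_k=G_k\circ G_{k-1}^{-1}$, $k\ge1$, and their inverses. Computing $\rho$ requires knowing which sequences of moves return to the starting point. Only those that retrace their steps do so.

\begin{theorem}\label{thm:tree}
The maps $T_1,T_2,\ldots$ freely generate a free group under composition. For all but countably many $s$, the interior points reachable from $s$ therefore form a tree rooted at $s$. Write $t^-$ for the parent of $t$. If $g(s)>0$, then
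\begin{equation}\label{eq:tree}
\frac1{\rho(s)}=c(s)\Big\{1-\sum_{t:\,t^-=s}Q(s,\{t\})q(t)\Big\},\qquad
q(t)=\frac{Q(t,\{t^-\})}{1-\sum_{y:\,y^-=t}Q(t,\{y\})q(y)},
\end{equation}
where $q$ is the limit of the recursion started from zero.
\end{theorem}

The proof uses the transcendence theorem of Ax (1971). Cohen (1995) and Panazzolo (2015) proved freeness for other groups of elementary maps, and the latter also draws on Ax's theorem.

Formula \eqref{eq:tree} can be evaluated for large means. Let $\phi_s$ denote the standard normal density at its $s$-quantile.

\begin{theorem}\label{thm:poisson}
Let $m\to\infty$ in a Poisson model.
\begin{enumerate}
\item[(a)] Let $\lambda=m\xi$, where $\xi$ has a positive continuous density $f_\xi(x)\le C(1+x)^{-3}$ on $(0,\infty)$. For every $s\in(0,1)$,
\[
\rho(s)\sim\frac{\phi_s^2}{2\E\lambda},\qquad
\mathrm{eff}(s)\sim\frac{\phi_s}{2s(1-s)}\,\frac{\E\sqrt\lambda}{\E\lambda}.
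\]
\item[(b)] Let $\lambda$ be uniform on $(m,m+d)$ for a fixed integer $d\ge2$. In Lebesgue measure on $(0,1)$,
\[
m\rho(s)\longrightarrow\frac{2d-1}{4d-4}\,\phi_s^2.
\]
\end{enumerate}
\end{theorem}

Part (a) covers the simulation design of Yang (2021), in which $\lambda=\exp(\beta_0+2X_1+X_2)$ with independent $X_1\sim N(0,1)$ and $X_2\sim\mathrm{Bernoulli}(0.7)$. As $\beta_0\to\infty$, $e^{\beta_0/2}\mathrm{eff}(1/2)$ tends to about $0.12$.

Part (b) shows that a normal approximation gives the wrong order. The rounded model $F(k\mid\X)=\Phi\{(k+1/2-\lambda)/\sqrt m\}$ approaches this Poisson model in total variation. By Section \ref{sec:exam}, however, it has $\rho(s)=s(1-s)\phi_s/\sqrt m$ almost everywhere. The slight mismatch between intersecting Poisson grids reduces the bound from order $m^{-1/2}$ to order $m^{-1}$.

These statements let the bandwidth vanish before $m$ grows. The next result is uniform in $m$ and $n$.

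\begin{theorem}\label{thm:joint}
In the design of Theorem \ref{thm:poisson}(a), fix $s\in(0,1)$. Uniformly over $n\ge1$ and all sufficiently large $m$,
\[
\inf_{\hat\psi}\sup_{U:\,\|U''\|_\infty\le1}\E_U\{\hat\psi-U(s)\}^2\asymp\frac1n+\frac1{(nm)^{4/5}}.
\]
With $M=1$ and any sufficiently small $\epsilon$, the maximal risk of $\tilde U(s)$ is $O\{n^{-1}+(nm\epsilon)^{-1}+\epsilon^4\}$. It attains the rate at $\epsilon=(nm)^{-1/5}$.
\end{theorem}

The root-$n$ rate is thus attainable if and only if $m\gtrsim n^{1/4}$. At a given bandwidth, $\tilde U(s)$ has variance of order $1/n$ once $m\gtrsim\epsilon^{-1}$. In contrast, $\hat U(s)$ averages $O_P(n\epsilon\sqrt m)$ Bernoulli variables, so it needs $m\gtrsim\epsilon^{-2}$.

\subsection{Ordinal Outcomes}

Consider a cumulative link model $F(k\mid\X)=G(\alpha_k-\mu)$, where $G$ and the law of $\mu$ have positive continuous densities on $\mathbb R$. On the latent scale the moves of the chain are translations. They commute, so the network is a lattice.

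\begin{theorem}\label{thm:ordinal}
Let the thresholds $0=\alpha_0<\cdots<\alpha_{rm}$ have successive gaps $b_1/m,\ldots,b_r/m$, repeated $m$ times. Let $d$ be the dimension of the rational span of $b_1,\ldots,b_r$. For each $s\in(0,1)$, as $m\to\infty$, we have $g(s)\asymp m$ and
\[
\mathrm{eff}(s)\asymp m\rho(s)\asymp
\begin{cases}
1,&d=1,\\
m^{-1}\log m,&d=2,\\
m^{-1},&d\ge3.
\end{cases}
\]
\end{theorem}

The three cases are those of P\'olya's theorem on lattice random walks. With equally spaced thresholds, $\hat U$ loses only a bounded factor. With gaps alternating between $1/m$ and $\sqrt2/m$, it loses a factor of order $m/\log m$.

\section{Conclusions}\label{sec:conc}

We determined the efficiency bound for the latent residual distribution function and constructed an estimator that attains it. The variance of the quasi-empirical function depends only on how often the grids pass through a given level. The optimal variance also depends on how the grids meet elsewhere, and it can be smaller by an arbitrarily large factor.

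The results have limitations. The exact constant is local around a correct model and is established at almost every level. It refers to the alternatives \eqref{eq:model}, so it does not rank tools for detecting residuals that depend on the covariates. We report no simulations, and the gain at a practical bandwidth may be smaller than the limiting ratio; Theorem \ref{thm:joint} describes this saturation for Poisson outcomes. Whether $\rho$ also determines the limit law of the unsmoothed maximum likelihood estimator is not addressed here.

\begin{appendices}

\section{Additional Theoretical Results}\label{sec:assume}

\begin{assumption}\label{as:bound}
On every compact subset of $(0,1)$, $g$ is bounded, and $c/g$ is bounded where $g>0$.
\end{assumption}

\begin{assumption}\label{as:pairs}
For each $k$, the law of $(t_k,t_{k+1})$ on $(0,1)^2$ is the sum of an absolutely continuous measure and of measures carried by the graphs of countably many increasing $C^1$ diffeomorphisms between open intervals.
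\end{assumption}

\begin{assumption}\label{as:param}
We have $F(k\mid\X;\theta)=G_k(\X^\top\beta;\alpha)$, where $\theta=(\alpha,\beta)$ has true value $\theta_0$, and:
\begin{enumerate}
\item[(i)] Each interior $G_k$ is $C^1$, satisfies $\partial G_k/\partial\mu<0$, and maps $\mathbb R$ onto $(0,1)$. The model is differentiable in quadratic mean at $\theta_0$, and $\E|\X|^2<\infty$.
\item[(ii)] Assumption \ref{as:bound} holds uniformly near $\theta_0$. For almost every $t$, the functions $c(t;\theta)$ and $f_k(t;\theta)$ are jointly continuous at $(t,\theta_0)$.
\item[(iii)] The estimator $\hat\theta$ is root-$n$ consistent and is rounded to a lattice of mesh $n^{-1/2}$.
\end{enumerate}
\end{assumption}

The rounding is Le Cam's device (van der Vaart 1998, Section 5.7). The designs of Theorems \ref{thm:poisson}--\ref{thm:ordinal} satisfy Assumptions \ref{as:bound} and \ref{as:pairs}; for Poisson models, see \eqref{eq:pois}.

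Yang (2021) assumes a bounded joint density for pairs of grid points, which single-index models lack. The pointwise variance of $\hat U$ does not need it. The expected number of grid points in $[s-\epsilon,s+\epsilon]$ with a neighbor in that interval is at most $2\epsilon\int_{s-\epsilon}^{s+\epsilon}c=O(\epsilon^2)$. Hence $\E K^j\{(H_i-s)/\epsilon\}\sim\epsilon g(s)\int K^j$ for $j=1,2$ at Lebesgue points of $g$ in $V$. If $n\epsilon\to\infty$, the conditional null variance of $\hat U(s)$, multiplied by $n\epsilon$, therefore converges in probability to $R_2s(1-s)/g(s)$.

\medskip
\textit{Notation.} Let $\cH$ be the Hilbert space of absolutely continuous functions on $[0,1]$ that vanish at both endpoints and have square integrable derivative, with $\ip hw=\int h'w'$. The function $\kappa_t(y)=\min(t,y)-ty$ satisfies $\ip{\kappa_t}w=w(t)$ and $\|\kappa_t\|\le1/2$. Put $\kappa=\int K_\epsilon(t-s)\kappa_t\,dt$.

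Linear interpolation on the grid of $\X$ is an orthogonal projection $\Pi_\X$ in $\cH$, because it averages the derivative over each cell. For functions vanishing at the endpoints, define
\[
Aw=\frac{w(t_Y)-w(t_{Y-1})}{p_Y},\qquad
\cE(h,w)=\E\sum_k\frac{\{h(t_k)-h(t_{k-1})\}\{w(t_k)-w(t_{k-1})\}}{p_k},
\]
and $\cE(w)=\cE(w,w)$. For $w\in\cH$, under a correct model, $Aw$ has conditional mean zero and conditional variance $\|\Pi_\X w\|^2$. If $h$ is bounded and $\int c|w|<\infty$, collecting the coefficients of $w(t_k)$ in an absolutely convergent sum gives
\begin{equation}\label{eq:green}
\cE(h,w)=\int c\,w\,(h-Qh).
\end{equation}
By \eqref{eq:kernel}, the measure $c(t)\,dt\,Q(t,dy)$ is symmetric on $(0,1)^2$. Consequently $\int c\,Qh\le\int ch$ for nonnegative $h$ vanishing at the endpoints.

Write $\Pi_i=\Pi_{\X_i}$, and let $e_i\in\cH$ have derivative $1_{C_i}/|C_i|-1$, where $C_i$ is the observed cell. Then $\Pi_ie_i=e_i$ and $\ip{e_i}w=Aw(\X_i,Y_i)$. With $W=\mathrm{id}+w$, criterion \eqref{eq:crit} is $\sum_i\|e_i-\Pi_iw\|^2+M\|w\|^2$. Thus
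\begin{equation}\label{eq:linear}
\tilde U(s)-s=\sum_i\ip a{e_i},\qquad a=\Big(\sum_i\Pi_i+M\Big)^{-1}\kappa.
\end{equation}

The first lemma shows that $\tilde U$ is nearly as good as any unbiased weighting scheme.

\begin{lemma}\label{lem:oracle}
Let $z=z(\X)\in\cH$ satisfy $\Pi_\X z=z$, $\E z=\kappa$ and $\E\|z\|^2\le\sigma^2$. Then $\E\ip\kappa a\le(1+1/M)\sigma^2/n$. For $U\in\cU(\delta)$,
\[
\E_U\{\tilde U(s)-U_\epsilon(s)\}^2\le\max(1+\delta,M\delta^2)\,\E\ip\kappa a,
\]
and the squared conditional bias given the covariates is at most $M\delta^2\ip\kappa a$.
\end{lemma}

\begin{proof}
We have $\ip\kappa a=\sum_i\|\Pi_ia\|^2+M\|a\|^2$. Since $\E_U(e_i\mid\X_i)=\Pi_i(U-\mathrm{id})$, the conditional bias is $-M\ip a{U-\mathrm{id}}$. Its square is at most $M^2\delta^2\|a\|^2$. Cell probabilities under $U$ are at most $(1+\delta)p_k$, so the conditional variance is at most $(1+\delta)\sum_i\|\Pi_ia\|^2$. This proves the last two claims.

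Put $z_i=z(\X_i)/n$. Applying Cauchy--Schwarz to $\ip\kappa a=\sum_i\ip{z_i}{\Pi_ia}+\ip{\kappa-\sum_iz_i}a$ gives
\[
\ip\kappa a\le\sum_i\|z_i\|^2+M^{-1}\Big\|\kappa-\sum_iz_i\Big\|^2.
\]
Taking expectations proves the first claim.
\end{proof}

The second lemma constructs such a scheme from the chain.

\begin{lemma}\label{lem:flow}
Under Assumption \ref{as:bound}, let $s\in V$, $h_1=K_\epsilon(\cdot-s)/c$ and $h=\sum_{j\ge0}Q^jh_1$. For small $\epsilon$, the interpolant $z=\Pi_\X h$ satisfies the conditions of Lemma \ref{lem:oracle} with $\sigma^2=\int K_\epsilon(t-s)h(t)\,dt$. Moreover, $\epsilon\sigma^2\to R_2\rho(s)$ for almost every $s\in V$.
\end{lemma}

\begin{proof}
As $c\ge g$, the function $h_1$ is bounded. By \eqref{eq:visits}, $0\le h(t)\le Ct(1-t)/\epsilon$. The partial sums $h_N=\sum_{j<N}Q^jh_1$ satisfy $\int ch_N\le N$, so \eqref{eq:green} gives
\[
\cE(h_N)=\int ch_N(h_1-Q^Nh_1)\le\sigma^2.
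\]
By Fatou's lemma, $\E\|z\|^2=\cE(h)\le\sigma^2$. For smooth $w$ with compact support in $(0,1)$, \eqref{eq:green} and $h-Qh=h_1$ give $\E\ip zw=\ip\kappa w$. Such $w$ are dense in $\cH$, so $\E z=\kappa$. Next,
\begin{equation}\label{eq:sigma}
\epsilon\sigma^2=\int K(u)\sum_{j\ge0}\E_{s+\epsilon u}\left[\frac{K\{(S_j-s)/\epsilon\}}{c(S_j)}\right]du.
\end{equation}
The events $S_j=S_0$ contribute $\int K(u)^2\rho(s+\epsilon u)\,du$. This tends to $R_2\rho(s)$ at Lebesgue points of $\rho$.

For $t\in(2/i,1-2/i)$, let $r_i(t)=\E_t\#\{j:0<|S_j-t|<1/i\}$. By \eqref{eq:visits}, each $r_i$ is bounded, and $r_i(s)\to0$ by dominated convergence. When $2\epsilon<1/i$, the rest of \eqref{eq:sigma} is at most $C\int K(u)r_i(s+\epsilon u)\,du$. At a common Lebesgue point of the $r_i$, let $\epsilon\to0$ and then $i\to\infty$.
\end{proof}

\textit{The network.} Under Assumption \ref{as:pairs}, there is a countable family of diffeomorphisms $T_l$, closed under inversion, such that for almost every $t$,
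\begin{equation}\label{eq:decomp}
c(t)Q(t,dy)=\sum_l\gamma_l(t)\,\delta_{T_l(t)}(dy)+\gamma(t,y)\,dy\qquad\text{on }(0,1).
\end{equation}
If $\bar l$ labels the reverse move, symmetry gives $\gamma_l(t)=T_l'(t)\gamma_{\bar l}(T_l(t))$ almost everywhere.

Let $O(s)$ be the countable set of images of $s$ under finite compositions of the $T_l$. We discard a null set of $s$ so that two properties hold. First, every point of $O(s)$ satisfies these identities and is a Lebesgue point of $c$ and of every $\gamma_l$. This is possible because diffeomorphisms preserve null sets. Second, every composition that fixes $s$ has derivative one there. This is possible because fixed points with another derivative are isolated, hence countable.

For $t\in O(s)$, all compositions taking $s$ to $t$ then have the same derivative $J_t$ at $s$. The numbers $J_tc(t)Q(t,\{y\})$ are symmetric in $t,y\in O(s)$, and they are the conductances of the network. Moves that leave $O(s)$ are edges to the ground. As $J_s=1$, the usual identity between Green functions and resistances (Lyons and Peres 2016, Chapter 2) identifies $\rho(s)$ as the effective resistance from $s$ to the ground, with infinity also grounded.

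The last lemma turns voltages on this network into least favorable perturbations of $U$.

\begin{lemma}\label{lem:potential}
Under Assumptions \ref{as:bound} and \ref{as:pairs}, for almost every $s\in V$, there are numbers $\rho_*\in(0,\rho(s)]$ arbitrarily close to $\rho(s)$ and functions $w=w_\epsilon\in\cH$ such that, as $\epsilon\to0$,
\[
\epsilon\ip\kappa w=R_2\rho_*,\qquad\limsup\epsilon\,\cE(w)\le R_2\rho_*.
\]
Also $\|w\|_\infty=O(\epsilon^{-1})$, $\|w'\|_\infty=O(\epsilon^{-2})$, and the support of $w$ has length $O(\epsilon)$.
\end{lemma}

\begin{proof}
For finite $D\subset O(s)$ containing $s$, put
\[
v(t)=c(s)^{-1}\E_t\#\{j:S_0,\ldots,S_j\in D,\ S_j=s\},\qquad\rho_*=v(s).
\]
After a step drawn from the absolutely continuous part of \eqref{eq:decomp}, the law of the chain on $(0,1)$ stays absolutely continuous. Returns to $s$ therefore occur almost surely along paths in $O(s)$, and $\rho_*\uparrow\rho(s)$ as $D\uparrow O(s)$.

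On $D$ we have $v-Qv=1_{\{s\}}/c(s)$. Multiplying by $J_tc(t)v(t)$ and summing gives
\begin{equation}\label{eq:energy}
\sum_{t\in D}J_tv(t)\Big\{c(t)v(t)-\sum_l\gamma_l(t)v(T_l(t))\Big\}=\rho_*.
\end{equation}
Define
\begin{equation}\label{eq:bumps}
w(y)=\sum_{t\in D}v(t)K_\epsilon\{(y-t)/J_t\}.
\end{equation}
For small $\epsilon$ the summands have disjoint supports. This gives all claims except the bound on $\cE(w)$. By \eqref{eq:green} and $w\ge0$,
\[
\cE(w)\le\int cw^2-\sum_l\int\gamma_l\,w\,(w\circ T_l).
\]
Near $t\in D$, substitute $y=t+\epsilon J_tu$, and note that $T_l(y)=T_l(t)+\epsilon J_{T_l(t)}u+o(\epsilon)$. We obtain
\begin{align*}
\lim\epsilon\int cw^2&=R_2\sum_{t\in D}J_tc(t)v(t)^2,\\
\liminf\epsilon\int\gamma_l\,w\,(w\circ T_l)&\ge R_2\sum_{t\in D}J_t\gamma_l(t)v(t)v(T_l(t)).
\end{align*}
Fatou's lemma in $l$ and \eqref{eq:energy} complete the proof.
\end{proof}

\section{Proofs}\label{sec:proofs}

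Our lower bounds use the following inequality. Let $w\in\cH$ be Lipschitz, and consider $U=\mathrm{id}+\tau w$ for $|\tau|\le\tau_0$, where $\tau_0\|w'\|_\infty\le\delta<1$. One observation has likelihood ratio $1+\tau Aw$, so its Fisher information is at most $\cE(w)/(1-\delta)$. The squared cosine prior on $[-\tau_0,\tau_0]$ has information $\pi^2/\tau_0^2$. For a linear functional $\psi$ and any estimator $\hat\psi$, the van Trees inequality (Gill and Levit 1995) gives
\begin{equation}\label{eq:vt}
\sup_{|\tau|\le\tau_0}\E_U\{\hat\psi-\psi(U)\}^2\ge\frac{\psi(w)^2}{n\cE(w)/(1-\delta)+\pi^2/\tau_0^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Lemmas \ref{lem:oracle} and \ref{lem:flow} give the upper bound. For the lower bound, take $w$ from Lemma \ref{lem:potential} and $\tau_0=\delta/\|w'\|_\infty$. The right side of \eqref{eq:vt}, multiplied by $n\epsilon$, is
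\[
\frac{(R_2\rho_*)^2}{\epsilon\cE(w)/(1-\delta)+O\{(n\epsilon^3\delta^2)^{-1}\}}.
\]
Its lower limit is at least $R_2\rho_*$. Let $\rho_*\uparrow\rho(s)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:point}]
Take $K(u)=\frac34(1-u^2)_+$, $\epsilon\asymp n^{-1/5}$ and $M=1/\delta$. Then $R_2=3/5$ and $|U_\epsilon(s)-U(s)|\le L\epsilon^2/10$. The conditional bias in Lemma \ref{lem:oracle} is negligible, so the risk is at most $(1+o(1))\{L^2\epsilon^4/100+3\rho(s)/(5n\epsilon)\}$. Optimizing $\epsilon$ gives the constant $\frac34\,15^{-1/5}<0.44$.

For small $\epsilon$, the function \eqref{eq:bumps} has $w(s)=3\rho_*/(4\epsilon)$ and $|w(t)-w(s)|\le w(s)(t-s)^2/\epsilon^2$ for all $t$. We may thus take $\tau_0=L\epsilon^2/\{2w(s)\}$, for which $\tau_0\|w'\|_\infty=O(\epsilon)=o(\delta)$. By \eqref{eq:vt}, the risk is at least
\[
(1+o(1))\left(\frac{16n\epsilon}{15\rho_*}+\frac{4\pi^2}{L^2\epsilon^4}\right)^{-1}.
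\]
Optimizing $\epsilon$ and letting $\rho_*\uparrow\rho(s)$ gives the constant $\frac45(15/16)^{4/5}(16\pi^2)^{-1/5}>0.27$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
\textit{Known parameters.} Take $w$ from Lemma \ref{lem:potential}. By \eqref{eq:linear},
\begin{align}
\E\Big\{\tilde U(s)-s-\frac1n\sum_iAw(\X_i,Y_i)\Big\}^2
&=\E\sum_i\|\Pi_i(a-w/n)\|^2\notag\\
&\le\E\ip\kappa a-\frac{2\ip\kappa w}n+\frac{\cE(w)}n+\frac{M\|w\|^2}{n^2}.\label{eq:approx}
\end{align}
The inequality follows by adding $M\|a-w/n\|^2$ and expanding. Since $\|w\|^2=O(\epsilon^{-3})$, the right side multiplied by $n\epsilon$ has upper limit at most $R_2\{\rho(s)-\rho_*\}$.

The centered variables $\sqrt{\epsilon/n}\,Aw(\X_i,Y_i)$ are uniformly $O\{(n\epsilon^3)^{-1/2}\}$, so Lindeberg's condition holds. Their sum has variance $\epsilon\cE(w)$. With $z$ from Lemma \ref{lem:flow}, $\ip\kappa w^2=(\E\ip z{\Pi_\X w})^2\le\sigma^2\cE(w)$. The limit points of $\epsilon\cE(w)$ therefore lie between $R_2\rho_*^2/\rho(s)$ and $R_2\rho_*$. Letting $\rho_*\uparrow\rho(s)$ proves the normal limit.

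\textit{Estimated parameters.} With arbitrarily high probability, $\hat\theta$ takes one of a bounded number of lattice values. It is thus enough to treat deterministic sequences $\theta_n=\theta_0+O(n^{-1/2})$. Discard a further null set of $s$ so that the continuity in Assumption \ref{as:param}(ii) holds throughout $O(s)$.

We first check that \eqref{eq:sigma}, computed under $\theta_n$, still tends to $R_2\rho(s)$. The quantity $\E_t\{S_N(1-S_N)\}$ decreases in $N$. Averaging over earlier times and using \eqref{eq:visits} bounds it by $\eta+C_\eta/N$ for any $\eta>0$. By \eqref{eq:visits} again, the tail of the series in \eqref{eq:sigma} is uniformly small.

Now fix a sequence of $j$ moves that has positive probability from $s$ under $\theta_0$. By symmetry of the conductances, $c>0$ at the interior points it visits. Its probability from $s+\epsilon u$ under $\theta_n$ therefore converges to its probability from $s$ under $\theta_0$. By Scheff\'e's lemma, the laws of the first $j$ moves converge in total variation. If the original path ends at $s$, the perturbed path ends at $s+\epsilon u+o(\epsilon)$, because $J_s=1$ and $n^{-1/2}=o(\epsilon)$. Otherwise it eventually ends outside $[s-\epsilon,s+\epsilon]$. This proves the convergence of \eqref{eq:sigma}.

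The computation in Lemma \ref{lem:potential} also holds under $\theta_n$ with the same $w$, since each $T_l$ changes locally by $O(n^{-1/2})$. The bound obtained from \eqref{eq:approx} therefore holds under $\theta_n$.

Next write $Aw=\sum_kZ_k(\theta)$, where
\[
Z_k(\theta)=w(t_k)\{1(Y=k)/p_k-1(Y=k+1)/p_{k+1}\}
\]
and the grid is computed under $\theta$. These terms are centered under $\theta$, and at most two are nonzero. Let $c_k$ be the $k$th summand of $c$ in \eqref{eq:kernel}. The variance of $\sum_{|k|>N}Z_k(\theta)$ is at most $2\int w^2(c-\sum_{|k|\le N}c_k)$. By continuity, $\epsilon$ times this bound has a limit along $\theta_n$, and the limit vanishes as $N\to\infty$. It follows that
\[
\sqrt{n\epsilon}\Big\{\tilde U(s;\theta_n)-s-\frac1n\sum_i\sum_{|k|\le N}Z_{ik}(\theta_n)\Big\}
\]
has arbitrarily small limiting second moment under $\theta_n$ when $D$ and then $N$ are large. Quadratic mean differentiability makes the sample laws under $\theta_n$ and $\theta_0$ mutually contiguous (van der Vaart 1998, Theorem 7.2 and Example 6.5). This remainder is thus also arbitrarily small in probability under $\theta_0$. The same applies to the constant sequence $\theta_0$.

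It remains to show, for fixed $k$ and under $\theta_0$, that $Z_k(\theta_n)-Z_k(\theta_0)$ has second moment $o(1/\epsilon)$ and mean $o\{(n\epsilon)^{-1/2}\}$. Each of the two terms vanishes outside an event of probability $O(\epsilon)$. On that event its index lies in a compact set, so $p_k$ and $p_{k+1}$ are bounded below and the term is $O(1/\epsilon)$. If also $|\X|\le\epsilon^{-1/2}$, the relevant grid points change by $O\{(n\epsilon)^{-1/2}\}=o(\epsilon)$, and the difference is $o(1/\epsilon)$. Since $P(|\X|>\epsilon^{-1/2})=o(\epsilon)$, the second moment is $o(1/\epsilon)$. Finally,
\[
|\E\{Z_k(\theta_n)\mid\X\}|\le Cn^{-1/2}(1+|\X|)\,w(t_k(\theta_n)).
\]
We have $\E w(t_k(\theta_n))^2=O(1/\epsilon)$ and $\E[(1+|\X|)^21\{w(t_k(\theta_n))\ne0\}]\to0$. Cauchy--Schwarz gives the bound on the mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
We use this case of Theorem 3 of Ax (1971). If $u_1,\ldots,u_N$, $N\ge1$, are analytic functions on an interval and are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(u_1,\ldots,u_N,e^{u_1},\ldots,e^{u_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.

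Put $B_k(x)=\sum_{j\le k}x^j/j!$. We first show that the largest imaginary part of a root of $B_k$ increases strictly with $k\ge1$. The polynomials $B_k$ and $B_k'=B_{k-1}$ have no common root, since their difference is $x^k/k!$. Let $\zeta_1,\ldots,\zeta_k$ be the roots of $B_k$, $k\ge2$. Suppose that a root $\zeta$ of $B_{k-1}$ has $\mathrm{Im}\,\zeta\ge\max_j\mathrm{Im}\,\zeta_j$. Taking imaginary parts in $\sum_j(\zeta-\zeta_j)^{-1}=0$ shows that all $\zeta_j$ have the same imaginary part. By conjugation they are real. Rolle's theorem then gives real roots for $B_2$, whose roots are $-1\pm i$. This is a contradiction.

In the coordinate $x=-\log t$, the map $T_k$ becomes $\Psi_k\circ\Psi_{k-1}^{-1}$, where $\Psi_k(x)=x-\log B_k(x)$ is an analytic diffeomorphism of $(0,\infty)$ and $\Psi_0$ is the identity. It suffices to show that $\Psi_1,\Psi_2,\ldots$ satisfy no relation.

Suppose otherwise, and take a shortest nonempty reduced word equal to the identity. Write
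\[
x_0=x,\qquad x_i=\Psi_{k_i}^{\sigma_i}(x_{i-1}),\qquad x_r=x_0,\qquad\sigma_i=\pm1.
\]
By minimality the word is cyclically reduced, and $x_0,\ldots,x_{r-1}$ are distinct analytic functions of $x$. Put $y_i=x_{i-1}$ if $\sigma_i=1$, and $y_i=x_i$ otherwise. Then
\begin{equation}\label{eq:relation}
e^{x_{i-1}-x_i}=B_{k_i}(y_i)^{\sigma_i},\qquad\text{so that}\qquad\prod_iB_{k_i}(y_i)^{\sigma_i}=1.
\end{equation}

Among the differences $x_i-x_0$, choose a maximal family $u_1,\ldots,u_N$ that is linearly independent over $\mathbb Q$ modulo constants. Every $x_i$ is $x_0$ plus an affine function of the $u_j$. By \eqref{eq:relation}, each $e^{u_j}$ belongs to $\mathbb C(x_0,u_1,\ldots,u_N)$. Ax's theorem implies that $x_0,u_1,\ldots,u_N$ are algebraically independent; for $N=0$ this is trivial. The product in \eqref{eq:relation} is therefore an identity between rational functions of these $N+1$ variables. Replacing $x_0$ by $x_0+\omega$ gives
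\begin{equation}\label{eq:shift}
\prod_iB_{k_i}(y_i+\omega)^{\sigma_i}=1\qquad\text{identically in }\omega.
\end{equation}

Fix $x$ at which $x_0,\ldots,x_{r-1}$ are distinct real numbers. Let $k=\max_ik_i$, and let $y$ be the smallest $y_i$ with $k_i=k$. Among the roots of $B_k$ with largest imaginary part, let $\zeta$ have largest real part. Then $B_{k_i}(y_i+\zeta-y)=0$ exactly when $k_i=k$ and $y_i=y$. Zeros and poles must cancel in \eqref{eq:shift}, so there are two such indices $i,j$ with $\sigma_i=1$ and $\sigma_j=-1$. Then $x_{i-1}=x_j$, which forces $j\equiv i-1\pmod r$. The word thus has cyclically adjacent letters $\Psi_k^{-1}$ and $\Psi_k$, a contradiction.

A nonidentity analytic map has countably many fixed points. Outside a countable set of $s$, the orbit is therefore a copy of the Cayley tree of the free group. Let $q(t)$ be the probability of ever reaching $t^-$ from $t$. Conditioning on the first step gives \eqref{eq:tree}. The $N$th iterate from zero counts only paths that never go $N$ generations below $t$, so it increases to $q(t)$.
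\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
Let $\lambda_k(t)=G_k^{-1}(t)$, which is a quantile of the gamma distribution with shape $k+1$. Write $p_k(\lambda)$ for the Poisson probabilities and $f_\lambda$ for the density of $\lambda$. Since $G_k'=-p_k$, we have $f_k=f_\lambda/p_k$, and the two moves from $t_k=t$ have weights $f_\lambda/p_k^2$ and $f_\lambda/(p_kp_{k+1})$, all evaluated at $\lambda_k(t)$. By the Berry--Esseen theorem and Stirling's formula, locally uniformly in $t$,
\begin{equation}\label{eq:pois}
\lambda_k(t)=k-\Phi^{-1}(t)\sqrt k+O(1),\qquad p_j(\lambda_k(t))=\frac{\phi_t}{\sqrt k}+O(1/k),\quad j=k,k+1.
\end{equation}
These estimates give Assumption \ref{as:bound} in both designs.

(a) Dominated convergence of Riemann sums gives, locally uniformly,
\[
g(t)\sim\E\sqrt\lambda/\phi_t,\qquad c(t)\sim2\E\lambda/\phi_t^2.
\]
It remains to show that the expected number of returns to $s$ tends to zero. We do so without excluding any $s$. Let $I$ be a compact neighborhood of $s$ in $(0,1)$. On $I$, each move has weight $O\{(k+1)m^{-1}(1+k/m)^{-3}\}$, and hence probability $O(1/m)$.

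Call a move regular if it starts in $I$ and uses an index $k\in[m^{0.99},m^{1.2}]$. The probability that a move from $I$ is not regular is $o(1)$. Reversing a path from $s$ to $s$ changes its probability by the factor $J$, the derivative of the corresponding composition, so we treat the returns directly through the occupation measure.

Let $I_\ell=[s-\ell,s+\ell]\subset I$, with $\ell\ge m^{-1/2}$. From a point of $I$, a step has length between two fixed multiples of $m^{-1/2}$ with probability bounded below. Take a convex function that vanishes with its derivative at $s$, and has second derivative $1$ within distance $2\ell$ of $s$ and $0$ elsewhere. It is $O(\ell)$ on $[0,1]$, and its expected increment from $I_\ell$ is at least $1/(Cm)$. Thus
\begin{equation}\label{eq:occ}
\sum_jQ^j(s,I_\ell)\le Cm\ell.
\end{equation}
Fix a dyadic block of indices $N\le k+1<2N$. By \eqref{eq:pois}, at most $O(\sqrt N)$ of its moves take a given $t\in I$ to $s$, and they require $|t-s|=O(N^{-1/2})$. For $N\le m$, \eqref{eq:occ} bounds the expected number of returns through this block by
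\[
C\,mN^{-1/2}\cdot\sqrt N\cdot N/m^2=CN/m.
\]
For $N>m$, the bound is $C(m/N)^{3/2}$. Returns from outside $I$ use one of finitely many indices, and start from finitely many fixed points. Applying \eqref{eq:occ} on a larger compact interval shows that they contribute $O(1/m)$. Indices outside $[\eta m,m/\eta]$ therefore contribute $O(\eta)+o(1)$.

For the remaining indices we use one more term in \eqref{eq:pois}. The Edgeworth expansion of the gamma distribution and Stirling's formula give
\[
p_j(\lambda_k(t))=\phi_tk^{-1/2}+A_{j-k}(t)k^{-1}+O(k^{-3/2}),\qquad j=k,k+1,
\]
with $A_0$ and $A_1$ locally bounded. Hence only $O_\eta(1)$ of these moves take a given $t$ to $s$. By \eqref{eq:occ}, they contribute $O_\eta(\sqrt m/m)$. Letting $m\to\infty$ and then $\eta\to0$ gives $c(s)\rho(s)\to1$, which proves (a).

(b) We may assume that the orbit of $s$ is a tree. Put $\chi(t)=1/\{1-q(t)\}$, and regard the endpoints as children with $\chi=1$. Then \eqref{eq:tree} becomes
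\begin{equation}\label{eq:chi}
\chi(t)=1+\frac{Q(t,\{t^-\})}{\sum_yQ(t,\{y\})/\chi(y)},\qquad
\frac1{c(s)\rho(s)}=\sum_y\frac{Q(s,\{y\})}{\chi(y)},
\end{equation}
with sums over children. By optional stopping, the martingale started at $y$ never reaches or crosses $t$ with probability at least $|y-t|$. Thus $1/\chi(y)\ge|y-t|$. Summing over the children on the side of $t$ opposite to $t^-$ gives $\chi(t)\le1+c(t)/g(t)$.

The identity $p_{k+1}(\lambda_k(t))=\int_{\lambda_k(t)}^{\lambda_{k+1}(t)}p_{k+1}(\lambda)\,d\lambda$ holds, and $(\log p_{k+1})'=O(k^{-1/2})$ on the range of integration. Therefore
\begin{equation}\label{eq:spacing}
\lambda_{k+1}(t)-\lambda_k(t)=1+O(k^{-1/2}).
\end{equation}
Restrict $s$ to a compact interval, and exclude those $s$ for which some $\lambda_k(s)$ is within $m^{-1/4}$ of $\{m,m+1,\ldots,m+d\}$. Since $\sum_k|G_k'|=1$, the excluded set has measure at most $2(d+1)m^{-1/4}$.

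Let $N=\lceil m^{1/8}\rceil$. Steps have length $O(m^{-1/2})$, so the first $N$ generations stay in a compact interval. Adjacent vertices lie on a common grid. By \eqref{eq:spacing} and induction, the means of the grids through these vertices stay at distance at least $m^{-1/4}-O(Nm^{-1/2})$ from $m+\mathbb Z$. Each such vertex $t$ thus lies on exactly $d$ grids. By \eqref{eq:pois}, it has $2d$ moves, each of probability $(1+o(1))/(2d)$. Also $c(t)\sim2m/\phi_t^2$ and $g(t)\sim\sqrt m/\phi_t$.

By \eqref{eq:chi}, $\chi(t)-1$ is $(1+o(1))/(2d-1)$ times a harmonic mean of $\chi$ over the children of $t$. At generation $N$ we have $1\le\chi\le C\sqrt m$. Iterating back to the first generation gives
\[
\chi\longrightarrow\sum_{j\ge0}(2d-1)^{-j}=\frac{2d-1}{2d-2}.
\]
The second identity in \eqref{eq:chi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
The class is contained in $\cU(1/2)$. Applying \eqref{eq:vt} with $w(t)=t(1-t)$ and $\tau_0=1/2$ gives a lower bound of order $1/n$. Next let $w$ be a fixed smooth nonnegative bump of height one, centered at $s$ and rescaled to width $\epsilon=(nm)^{-1/5}$. Take $\tau_0$ to be a small multiple of $\epsilon^2$. Since $\cE(w)\le\int cw^2=O(m\epsilon)$, we obtain a lower bound of order $(nm)^{-4/5}$.

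For the upper bound, $|U_\epsilon(s)-U(s)|\le\epsilon^2/2$. By Lemma \ref{lem:oracle}, it suffices to find an admissible $z$ with $\E\|z\|^2\le C\{1+(m\epsilon)^{-1}\}$. We may construct it under the conditional law given $\xi\in[1,2]$, and then multiply it by $1(\xi\in[1,2])/P(\xi\in[1,2])$. Under this law, near $s$, only indices $k\asymp m$ occur, $g\asymp\sqrt m$, $c\asymp m$, and each move has weight $O(1)$. Put
\[
h_1=K_\epsilon(\cdot-s)/c,\qquad\nu=c\,Qh_1,\qquad z=\Pi_\X h_1+\sum_k\frac{\nu(t_k)}{g(t_k)}\kappa_{t_k}.
\]
Then $\Pi_\X z=z$. For smooth compactly supported $w$, \eqref{eq:green} gives $\E\ip zw=\int w(ch_1-\nu)+\int w\nu=\ip\kappa w$. Hence $\E z=\kappa$. Also $\cE(h_1)\le\int ch_1^2\le C/(m\epsilon)$.

It remains to bound the second moment of $\Xi=\sum_k\nu(t_k)/g(t_k)$. We have $\E\Xi=\int\nu\le1$. The function $\nu$ is supported within $\epsilon+Cm^{-1/2}$ of $s$, where a grid has $O(1+\epsilon\sqrt m)$ points. By \eqref{eq:pois}, at most $C\min\{m,m^{3/2}(\epsilon+1/m)\}$ moves from a given point land in $[s-\epsilon,s+\epsilon]$. Each contributes $O\{1/(m\epsilon)\}$ to $\nu$. Therefore
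\[
\Xi\le\frac{C(1+\epsilon\sqrt m)}{m^{3/2}\epsilon}\min\{m,m^{3/2}(\epsilon+1/m)\}\le C\{1+(m\epsilon)^{-1}\}.
\]
The last step follows by treating $\epsilon\ge m^{-1/2}$ and $\epsilon<m^{-1/2}$ separately. As $\E\Xi\le1$, the same bound holds for $\E\Xi^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ordinal}]
Let $f_\mu$ be the density of $\mu$, and write $t=G(x)$ and $s=G(x_0)$. Then $f_k(t)=f_\mu(\alpha_k-x)/G'(x)$, so $g(s)\asymp m$. The group $\Gamma$ generated by $b_1,\ldots,b_r$ is isomorphic to $\mathbb Z^d$, and the chain lives on $x_0+\Gamma/m$ until absorption. It is the network walk in which $x$ and $x'=x+b_i/m$ are joined with conductance
\[
\frac1{G(x')-G(x)}\sum_{k:\,\alpha_{k+1}-\alpha_k=x'-x}f_\mu(\alpha_k-x).
\]
The conductance from $x$ to the ground is $f_\mu(\alpha_0-x)/G(x)+f_\mu(\alpha_{rm}-x)/\{1-G(x)\}$. Within lattice distance $O(m)$ of the origin, these conductances are of order $m^2$ and $1$, respectively. The total conductance at $x_0$ is $G'(x_0)c(s)$, so the effective resistance is $\rho(s)/G'(x_0)$.

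The resistance is at most the energy of any finitely supported unit flow from the origin to the ground. Its reciprocal is at most the energy of any finitely supported function equal to one at the origin and zero at the ground. These are the Thomson and Dirichlet principles (Lyons and Peres 2016, Chapter 2). Put $\ell_m=\sum_{j=1}^mj^{1-d}$.

For the flow we use the method of random paths. Choose a uniform point of $\{-m,\ldots,m\}^d$, follow a simple path to it within bounded distance of the straight segment, and then step to the ground. An edge at distance $j$ from the origin is used with probability $O\{(1+j)^{1-d}\}$. The mean flow has energy $O(\ell_m/m^2+m^{-d})=O(\ell_m/m^2)$.

For the function, take $v(y)=\ell_m^{-1}\sum_{|y|_\infty<j\le m}j^{1-d}$. Its squared differences along lattice edges sum to $O(1/\ell_m)$. Since it vanishes outside a box of side $O(m)$, Cauchy--Schwarz along coordinate lines gives $\sum_yv(y)^2=O(m^2/\ell_m)$. Its total energy is thus $O(m^2/\ell_m)$. We conclude that $\rho(s)\asymp\ell_m/m^2$, which gives the three cases.
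\end{proof}

\end{appendices}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ax, J. (1971). On Schanuel's conjectures. \emph{Annals of Mathematics} 93, 252--268.
\item Cohen, S. D. (1995). The group of translations and positive rational powers is free. \emph{Quarterly Journal of Mathematics} 46, 21--93.
\item Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. \emph{Journal of the Royal Statistical Society, Series B} 30, 248--275.
\item Czado, C., Gneiting, T. and Held, L. (2009). Predictive model assessment for count data. \emph{Biometrics} 65, 1254--1261.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.
\item Dunn, P. K. and Smyth, G. K. (1996). Randomized quantile residuals. \emph{Journal of Computational and Graphical Statistics} 5, 236--244.
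\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Groeneboom, P. (2014). Maximum smoothed likelihood estimators for the interval censoring model. \emph{Annals of Statistics} 42, 2092--2137.
\item Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49, 3206--3227.
\item Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.
\item Panazzolo, D. (2015). PSL(2,$\mathbb C$), the exponential and some new free groups. arXiv:1509.00783.
\item Pierce, D. A. and Schafer, D. W. (1986). Residuals in generalized linear models. \emph{Journal of the American Statistical Association} 81, 977--986.
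\item Resin, J., Yang, L. and Gneiting, T. (2026). Hierarchies of calibration: classification meets regression. arXiv:2606.03245.
\item Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. \emph{Annals of Statistics} 6, 1122--1137.
\item Tjur, T. (1991). Block designs and electrical networks. \emph{Annals of Statistics} 19, 1010--1027.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van Es, B. (2011). Combining kernel estimators in the uniform deconvolution problem. \emph{Statistica Neerlandica} 65, 275--296.
\item Yang, L. (2021). Assessment of regression models with discrete outcomes using quasi-empirical residual distribution functions. \emph{Journal of Computational and Graphical Statistics} 30. arXiv:1901.04376.
\item Yang, L. (2024). Double probability integral transform residuals for regression models with discrete outcomes. \emph{Journal of Computational and Graphical Statistics} 33. arXiv:2308.15596.
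\item Yang, L., Genest, C. and Ne\v{s}lehov\'a, J. G. (2026). A goodness-of-fit test for regression models with discrete outcomes. \emph{Canadian Journal of Statistics}, e70046.
\end{list}

\end{document}
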